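\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\1}{\mathbf{1}}
\renewcommand{\Re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\textbf{Adaptive estimation of the instantaneous volatility\\ at the optimal rate}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate $\sigma_t^2$ from $n$ observations of a log-price $dX_s=\sigma_sdW_s+dX'_s$, where $X'$ carries the drift and the jumps and $\sigma^2$ is an It\^o semimartingale. When $\sigma^2$ behaves locally like a stable process of index $\alpha\in(0,2]$, we reach the rate $n^{1/(2+\alpha)}$, identify the limit as the sum of a Gaussian and a stable variable, and show that this rate cannot be improved. For $\alpha<1$ it exceeds the rate $n^{1/3}$ of Alvarez, Panloup, Pontier and Savy. A window selected from the data attains it without knowledge of $\alpha$ and without logarithmic loss, and gives confidence intervals of asymptotically exact level. The results extend to volatilities with no self-similar limit. They allow leverage and stable-like price jumps of any index below~$2$.
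\end{abstract}

\noindent\textit{AMS Classification (2020)}: Primary 60F05, 62M09; Secondary 60G51, 62G15, 91G70.

\section{Introduction}

High-frequency prices carry information on the volatility at each single date. How much they carry depends on the way the volatility itself moves. Diffusion models drive it by a Brownian motion, the model of \cite{BNS} drives it by a subordinator, and the empirical study \cite{TT} points to a pure-jump process of infinite variation. The statistician seldom knows which case applies.

We consider log-prices
\begin{equation}\label{model}
X_s=X_0+\int_0^s\sigma_x\,dW_x+X'_s ,
\end{equation}
where $X'$ has no continuous martingale part, and we want to estimate $c_t=\sigma_t^2$ at a given time $t$.

For continuous prices, Alvarez, Panloup, Pontier and Savy \cite[Theorems 3 and 4]{APPS} proved Gaussian limit theorems for local power variations. Their rate is $n^{1/4}$ when $\sigma$ has a Brownian part. It is $n^{1/(2+q)}$ when $\sigma$ has none and its jumps have finite $q$-variation, $1\le q\le2$. The window must be tuned to $q$. For $\alpha$-stable jumps one must take $q>\alpha$, and the rate never exceeds $n^{1/3}$.

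Later work has mostly concerned the rate $n^{1/4}$. Kernels and windows are optimized in \cite{FL,FW}, following \cite{FN}. Price jumps of index below $4/3$ are allowed in \cite[Theorem 13.3.3]{JP} and \cite{FW}. For symmetric stable-like price jumps, \cite{LLL} treats every index at a slightly slower rate, and \cite{LLYZ} reaches $n^{1/4}$ for indices below $3/2$. The widest range known to us at the rate $n^{1/4}$ is that of Boniece, Figueroa-L\'opez and Zhou \cite{BFZ}, who allow indices below $20/11$. For pure-jump volatility we know of no published improvement on the rates of \cite{APPS}. (In \cite{YCL} it is the price that is pure-jump.)

This paper adds four results.
\begin{itemize}
\item A limit theorem at the critical window (Theorem \ref{th1}). In the locally $\alpha$-stable case the rate is $n^{1/(2+\alpha)}$, which approaches $n^{1/2}$ as $\alpha\to0$, and the limit is not Gaussian if $\alpha<2$.
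\item A data-driven window that attains this rate, whether or not the volatility has a Brownian part (Theorem \ref{th2}).
\item A matching lower bound, valid even when the law of the model is known (Theorem \ref{th3}).
\item Confidence intervals with asymptotically exact level and length of optimal order, which need no estimate of $\alpha$ or of the volatility of volatility (Theorem \ref{th4}).
\end{itemize}
Our estimator keeps these rates under stable-like price jumps of any index below $2$, symmetric or not. In particular the bound $20/11$ is not needed.

The adaptive results rest on one identity. The errors of a forward and of a backward estimator are asymptotically independent, with characteristic functions $\varphi(y)$ and $\varphi(-y)$. So the error of their mean has characteristic function $|\varphi(y/2)|^2$, while their half-difference, which is observable, has characteristic function $\varphi(y/2)^2$. The law of the error can therefore be read from the modulus of an empirical characteristic function.

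Several tools are borrowed. Local empirical characteristic functions of the returns, compared at several frequencies to remove the jump bias, are due to Jacod and Todorov \cite{JT} and were applied to $c_t$ in \cite{LLL}. We remove the bias with the annihilating polynomial of Prony's method, and the drift with a classical higher-order kernel. Differences of adjacent estimates are used to assess variances in \cite{MZ}. Our selection rule is in the spirit of Lepski \cite{Lep}.

Section \ref{sec2} gives the assumptions and the first three theorems, and Section \ref{sec3} proves them. Section \ref{sec4} builds the confidence interval and Section \ref{sec5} treats two examples. The Appendix checks the assumptions for the usual models.

\section{Setting and Main Results}\label{sec2}

The filtration $(\F_s)$ satisfies the usual conditions, $W$ is an $(\F_s)$-Brownian motion and $\sigma\ge0$. The process \eqref{model} is observed on the grid $\{i\Delta\}\cap[0,T]$, where $\Delta=\Delta_n\to0$, and $t\in(0,T)$ is fixed. We write $\Delta_iX=X_{i\Delta}-X_{(i-1)\Delta}$.

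A process is \emph{locally bounded} if it is bounded on each $[0,\tau_p)$, for some stopping times $\tau_p\uparrow\infty$. By an It\^o semimartingale we mean one with progressively measurable spot characteristics $(b_s,\varsigma_s^2,F_s)$ such that $|b_s|+\varsigma_s^2+\int(y^2\wedge1)F_s(dy)$ is locally bounded. Its \emph{symbol} is
$$
v\mapsto-\ii vb_s+\tfrac12v^2\varsigma_s^2+\int\big(1-e^{\ii vy}+\ii vy\1_{|y|\le1}\big)F_s(dy).
$$
A process is \emph{regular} if, on each $[0,\tau_p)$ for some $\tau_p\uparrow\infty$, it coincides with a bounded c\`adl\`ag adapted process $\tilde V$ such that
\begin{equation}\label{reg}
\E|\tilde V_s-\tilde V_{s'}|^2\le C_p|s-s'|.
\end{equation}
Stopping and then clipping shows that locally Lipschitz functions of It\^o semimartingales are regular. Our assumption on the price depends on a number $r\in[1,2)$.

\begin{itemize}
\item[$\mathbf{(J_r)}$:] $X'$ is an It\^o semimartingale with no continuous martingale part and with symbol $\chi_s$. There are $\beta_1,\dots,\beta_J\in(0,2)$ and regular complex processes $\Lambda^1,\dots,\Lambda^J$ such that $\sup_{v\ge1}v^{-r}|\chi_s(v)-\sum_j\Lambda_s^jv^{\beta_j}|$ is locally bounded.
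\end{itemize}
A locally bounded drift satisfies $\mathbf{(J_1)}$ with $J=0$.

We measure the activity of the volatility by a \emph{gauge}. This is a function $\Phi:(0,\infty)\to(0,\infty)$ such that, for some $\alpha_0>0$,
\begin{equation}\label{gauge}
\lambda^{\alpha_0}\Phi(v)\le\Phi(\lambda v)\le\lambda^2\Phi(v)\qquad(v>0,\ \lambda\ge1).
\end{equation}
We set $\Phi(0)=0$. The main example is $\Phi(v)=v^\alpha$. The gauge is not known to the statistician.

\begin{itemize}
\item[$\mathbf{(H^1_\Phi)}$:] For some $\ell\ge1$, and with $c^{(0)}=c=\sigma^2$,
$$dc^{(j)}_s=c_s^{(j+1)}ds+dM^j_s,\qquad0\le j<\ell .$$
Each $M^j$ is an It\^o semimartingale with symbol $\psi^j_s$. The processes $c^{(\ell)}$ and $\sup_{v\ge1}|\psi_s^j(v)|/\Phi(v)$ are locally bounded. Either $\ell\alpha_0>1$ or $c^{(\ell)}=0$.
\item[$\mathbf{(H^2_\Phi)}$:] Put $\psi=\psi^0$ and $d[M^0,W]_s=\eta_sds$. Almost surely, $\eta_s\to\eta_t$ and $(\psi_s(v)-\psi_t(v))/\Phi(v)\to0$ as $s\to t$ and $v\to\infty$.
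\item[$\mathbf{(H^3_\Phi)}$:] Almost surely, $c_t>0$ and $\liminf_{v\to\infty}\Re\psi_t(v)/\Phi(v)>0$.
\end{itemize}
No independence between $X'$, $W$ and $c$ is assumed. The next proposition, proved in the Appendix, gives the main examples. With $f(y)=y^2$, part (a) is the setting of \cite{APPS} for $q>1$, when the Brownian coefficients have no fixed jump at $t$.

\begin{proposition}\label{ex}
(a) Let $c=f(Y)$ with $f\in C^2(\R)$. Here $Y$ is an It\^o semimartingale with continuous martingale part $\int\eta_1dW+\int\eta_2dW'$, where $W'$ is a Brownian motion independent of $W$ and $\eta_1,\eta_2$ are a.s.\ continuous at $t$. Let $q\in(1,2]$, with $\eta_1=\eta_2=0$ if $q<2$. Suppose that $\int(|y|^q\wedge1)F_s(dy)$ is locally bounded and that $\sup_{s\le T}\int_{|y|\le\varepsilon}|y|^qF_s(dy)\to0$ a.s.\ as $\varepsilon\to0$. Then $\mathbf{(H^1_\Phi)}$ and $\mathbf{(H^2_\Phi)}$ hold with $\Phi(v)=v^q$, $\ell=1$ and
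$$\psi_s(v)=\tfrac12f'(Y_{s-})^2(\eta_1^2+\eta_2^2)(s)\,v^2+o(v^q).$$
(b) Let $c=f(Y)$ with $dY_s=b(Y_s)ds+\kappa(Y_{s-})dZ_s$, where $Y$ and $Y_-$ stay in an open interval $O$. On $O$, let $f$ and $b$ be smooth, $\kappa$ continuous, $f>0$ and $f'\kappa\ne0$. Let $Z$ be an $(\F_s)$-L\'evy process without Gaussian part whose symbol satisfies
\begin{equation}\label{levy}
C^{-1}\Phi(v)\le\Re\psi^Z(v)\le|\psi^Z(v)|\le C\Phi(v)\qquad\text{for large }v.
\end{equation}
Then $\mathbf{(H^1_\Phi)}$--$\mathbf{(H^3_\Phi)}$ hold for every $\ell>1/\alpha_0$.
\end{proposition}

If the L\'evy density of $Z$ behaves like $C_\pm|z|^{-1-\alpha}$ near $0$, with $C_++C_->0$, then \eqref{levy} holds with $\Phi(v)=v^\alpha$ under the usual conventions: $Z$ is the sum of its jumps if $\alpha<1$, and is symmetric if $\alpha=1$.

\medskip
We now define the estimator. Fix a Lipschitz function $K$ on $[0,1]$ with
$$\int_0^1K(x)dx=1,\qquad\int_0^1x^jK(x)dx=0\quad(1\le j<\ell).$$
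Put $L(x)=\int_x^1K$ and $u=1/\log(1/\Delta)$. A window has length $h=k\Delta$ and contains $k=Nm$ increments, where $N,m$ are integers and $u^{-4}\sqrt k\le m\le2u^{-4}\sqrt k$. For a grid point $s$, cut the $k$ increments after $s$ (sign $+$) or before $s$ (sign $-$) into blocks $B_1,\dots,B_N$ of size $m$, numbered away from $s$. Set
$$
\Sigma_s^\pm(v)=-\frac2{v^2}\sum_{j=1}^N\Big(\int_{(j-1)/N}^{j/N}K\Big)\log\Big(\frac12\vee\Big|\frac1m\sum_{i\in B_j}e^{\ii v\Delta_iX/\sqrt\Delta}\Big|\Big).
$$
Fit the numbers $\Sigma_s^\pm(2^\nu u)$, $\nu=0,\dots,2J$, in the maximum norm by a sequence
\begin{equation}\label{fit}
\nu\mapsto A_0+\sum_{j=1}^JA_j\rho_j^\nu,\qquad A_j\in\R,\quad0<\rho_j\le1-\frac1{\log\log(1/\Delta)} .
\end{equation}
To be definite, take the first fit, in an enumeration of the rational parameters, whose error is within $\Delta$ of the infimum. Let $\hat c_s^\pm$ be its constant term $A_0$. With $\underline t\le t\le\bar t$ the grid points nearest to $t$, our estimator is
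$$\hat c(k)=\tfrac12\big(\hat c^+_{\bar t}+\hat c^-_{\underline t}\big).$$
Apart from $k$, it requires only upper bounds for $J$ and $\ell$.

The \emph{critical window size} $k^*=k_n^*$ is the solution of
$$k^*\Delta\,\Phi(\sqrt{k^*})=1 .$$
Thus $k^*=\Delta^{-2/(2+\alpha)}$ when $\Phi(v)=v^\alpha$. In general $C^{-1}\Delta^{-1/2}\le k^*\le C\Delta^{-2/(2+\alpha_0)}$. A sequence $k=k_n$ is \emph{admissible} if, for some $\delta>0$, $R\ge1$ and all large $n$,
\begin{equation}\label{adm}
\Delta^{-\delta}\le k\le Rk^*,\qquad k\le\Delta^{r-2+\delta}.
\end{equation}
When $r=1$, the second condition follows from the first after decreasing $\delta$. Finally, let
\begin{equation}\label{phi}
\varphi_k(y)=\exp\Big(-y^2c_t^2\|K\|_2^2-h\int_0^1\psi_t\big(y\sqrt k\,L(x)\big)dx\Big),\qquad\phi_k(y)=|\varphi_k(y/2)|^2 .
\end{equation}

\begin{theorem}\label{th1}
Assume $\mathbf{(J_r)}$, $\mathbf{(H^1_\Phi)}$ and $\mathbf{(H^2_\Phi)}$, and let $k$ be admissible.

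(i) For every bounded random variable $\xi$ and all $y_+,y_-\in\R$,
$$
\E\Big[\xi\,e^{\ii\sqrt k\,\{y_+(\hat c^+_{\bar t}-c_t)+y_-(\hat c^-_{\underline t}-c_t)\}}\Big]-\E\big[\xi\,\varphi_k(y_+)\varphi_k(-y_-)\big]\longrightarrow0 .
$$

(ii) Suppose also that $\Phi(v)=v^\alpha$, that $v^{-\alpha}\Re\psi_t(v)\to\zeta_t$ a.s., and that $k/k^*\to\theta\in(0,\infty)$. Then, stably in law,
\begin{equation}\label{limit}
\Delta^{-\frac1{2+\alpha}}\big(\hat c(k)-c_t\big)\longrightarrow\frac{c_t\|K\|_2}{\sqrt\theta}\,U+(2^{1-\alpha}\theta\zeta_t)^{1/\alpha}\|L\|_\alpha\,S_\alpha ,
\end{equation}
where $U\sim\cN(0,1)$, $\E e^{\ii yS_\alpha}=e^{-|y|^\alpha}$, and $U$, $S_\alpha$, $\F$ are independent.
\end{theorem}

To select the window, let $\cK$ be the set of powers of two $k\ge\Delta^{-1/4}$ with $10\sqrt h\le\min(t,T-t,1)$, and take $m$ to be a power of two as well. For $k\in\cK$, put $Q=\lceil h^{-1/2}\rceil$ and $s_j=\underline t-2h(Q+j)$. Define
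$$
\hat\phi_k(y)=\Big|\frac1Q\sum_{j=1}^Qe^{\ii y\sqrt k\,(\hat c^+_{s_j}-\hat c^-_{s_j})/2}\Big|,\qquad
\hat g_k(y)=e^{-y^2(\hat c^-_{s_1})^2\|K\|_2^2/2}.
$$
These use only observations in $[t-10\sqrt h,\,t-2\sqrt h]$. The second one estimates $g(y)=e^{-y^2c_t^2\|K\|_2^2/2}$, which is the value $\phi_k$ would take if the volatility were frozen. We choose
$$\hat k=\min\big\{k\in\cK:\ \hat\phi_k(1)\le\tfrac12\hat g_k(1)\big\},$$
with $\hat k=\max\cK$ if this set is empty.

\begin{theorem}\label{th2}
Assume $\mathbf{(J_r)}$ and $\mathbf{(H^1_\Phi)}$--$\mathbf{(H^3_\Phi)}$. If $r>1$, assume also that $k^*=O(\Delta^{r-2+\delta})$ for some $\delta>0$. Then $\hat k/k^*$, $k^*/\hat k$ and $\sqrt{k^*}\,(\hat c(\hat k)-c_t)$ are bounded in probability.
\end{theorem}

\begin{theorem}\label{th3}
Let $X=\int\sigma\,dW$, $c=f(Y)$ and $dY_s=-\mu Y_sds+dZ_s$, with $\mu\ge0$, $Y_0$ deterministic, and $O$, $f$ as in Proposition \ref{ex}(b). Let $Z$ be a L\'evy process independent of $W$, possibly with a Gaussian part, which satisfies \eqref{levy}. Then
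$$\lim_{\varepsilon\to0}\ \limsup_{n\to\infty}\ \sup_{\check c}\ \PP\big(\sqrt{k^*}\,|\check c-c_t|\le\varepsilon\big)=0,$$
where the supremum is over all measurable functions of the observations.
\end{theorem}

\begin{remark}
Take $K=1$ and $y_-=0$ in Theorem \ref{th1}(i), in the setting of Proposition \ref{ex}(a). For admissible windows this gives back the limits of \cite[Theorems 3 and 4(i)]{APPS} with $p=2$. Other powers of $\sigma_t>0$ follow by the delta method. For $\Delta=1/n$ and locally $\alpha$-stable volatility, the rates compare as follows.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
&\cite{APPS}, tuned window&Theorem \ref{th2}, selected window\\\hline
Brownian part ($\alpha=2$)&$n^{1/4}$&$n^{1/4}$\\
$1\le\alpha<2$&$n^{1/(2+q)}$, $q>\alpha$&$n^{1/(2+\alpha)}$\\
$0<\alpha<1$&$n^{1/3}$&$n^{1/(2+\alpha)}$\\\hline
\end{tabular}
\end{center}
The condition on $r$ then reads $r<2-2/(2+\alpha)$. It places no restriction on the $\beta_j$.
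\end{remark}

\section{Proofs}\label{sec3}

Choose $\tau_p\uparrow\infty$ with two properties. On $[0,\tau_p)$, all the locally bounded processes above, including the $c^{(j)}$, are bounded. On the same interval, $c$ and $\Lambda^j$ coincide with bounded processes $\tilde c\ge0$ and $\tilde\Lambda^j$ satisfying \eqref{reg}. We fix $p$ and write $\tau=\tau_p$, $\Omega_p=\{\tau>T\}$ and $\tilde M^j=M^j_{\cdot\wedge\tau}$.

Throughout, $n$ is large and $k$ satisfies \eqref{adm}. Constants $C$ may depend on the model, $K$, $p$, $\delta$, $R$ and the Fourier argument $y$. They do not depend on $n$, $k$ or the position of the window. We have $h\Phi(\sqrt k)\le R^2$. Each of $h$, $1/k$ and $1/N$ is at most a positive power of $\Delta$, so any positive power of them is $O(u^2)$.

\subsection{Decomposition of the error}

Fix a grid point $s$ and a sign. The window is $[a,a+h]$, with $a=s$ or $a=s-h$. Sums over $i$ run over the intervals $I_i=((i-1)\Delta,i\Delta]$ of the window. A subscript $i-1$ refers to the time $(i-1)\Delta$, and $w_i=\Delta_iW/\sqrt\Delta$.

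Let $K_N$ be the step function obtained by averaging $K$ on each interval $((j-1)/N,j/N]$, and let $K_i$ be its $j$th value when $i\in B_j$. Then $\sum_iK_i=k$ and $\|K_N-K\|_\infty\le C/N$. On the window put $G(x)=\pm L(|x-s|/h)$, and define
$$
c^\dagger=\frac1k\sum_iK_i\tilde c_{i-1}w_i^2,\qquad
\cN=\frac{\tilde c_a}{\sqrt k}\sum_iK_i(w_i^2-1),\qquad
\cM=\sqrt k\int_a^{a+h}G\,d\tilde M^0 .
$$
The normalized error is
\begin{equation}\label{dec}
\cE_s^\pm:=\sqrt k\,(\hat c_s^\pm-c_s)=\cN+\cM+\cR_1+\cR_2,
\end{equation}
where $\cR_1=\sqrt k(\hat c_s^\pm-c^\dagger)$ and $\cR_2=\sqrt k(c^\dagger-c_s)-\cN-\cM$. We call a variable $\cR$ \emph{negligible} if $\E[|e^{\ii y\cR}-1|\1_{\Omega_p}]\le Cu^{3/2}$ for every $y$. A sum of negligible variables is negligible.

\subsection{Preliminary lemmas}

\begin{lemma}\label{symb}
Let $V$ be an It\^o semimartingale with symbol $\psi^V$. Let $f$ be a bounded measurable function and $I_x=\int_a^xf\,dV$. Then $\exp\big(\ii I_x+\int_a^x\psi^V_z(f(z))dz\big)$ is a local martingale, and
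$$\E|e^{\ii I_x}-1|^2\le2\,\E\int_a^x|\psi_z^V(f(z))|\,dz .$$
In particular, if $|f|\le\lambda\sqrt k$ with $\lambda\le C$, then
\begin{equation}\label{small}
\E\Big|\exp\Big(\ii\int_a^{a+h}f\,d\tilde M^j\Big)-1\Big|^2\le C\big(h+\lambda^{\alpha_0}h\Phi(\sqrt k)\big).
\end{equation}
\end{lemma}

\begin{proof}
By It\^o's formula, $e^{\ii I_x}+\int_a^xe^{\ii I_z}\psi^V_z(f(z))dz$ is a local martingale. Integration by parts gives the first claim. If the right side of the inequality is finite, this local martingale is a martingale, and the inequality follows from $|e^{\ii I}-1|^2=2\Re(1-e^{\ii I})$. For \eqref{small}, use \eqref{gauge} and the bound $|\psi^j_z(v)|\le C(1+\Phi(|v|))$ for $z<\tau$.
\end{proof}

\begin{lemma}\label{prony}
If the numbers $\Sigma^\pm_s(2^\nu u)$, $0\le\nu\le2J$, are within $\varepsilon$ of a sequence \eqref{fit} with constant term $A$, then
$|\hat c_s^\pm-A|\le(2\log\log(1/\Delta))^{2J}(2\varepsilon+\Delta)$.
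\end{lemma}

\begin{proof}
Let $d_\nu$ be the fitted sequence minus the given one, so that $|d_\nu|\le2\varepsilon+\Delta$. Let $\Pi(x)=\sum_\nu\pi_\nu x^\nu$ be the monic polynomial whose $2J$ roots are the ratios $\rho_j$ of the two sequences. Then $\sum_\nu\pi_\nu d_\nu=\Pi(1)(\hat c_s^\pm-A)$. It remains to note that $\sum|\pi_\nu|\le2^{2J}$ and $\Pi(1)\ge(\log\log(1/\Delta))^{-2J}$.
\end{proof}

\subsection{The limit theorem for the main terms}

\begin{proposition}\label{main}
Suppose that $s=s_n\to t$ and that $t\notin(a,a+h)$ for all $n$. Then, for every $y$,
$$\big(\E[e^{\ii y(\cN+\cM)}\mid\F_a]-\varphi_k(\pm y)\big)\1_{\Omega_p}\longrightarrow0\quad\text{in }L^1.$$
\end{proposition}

\begin{proof}
All time integrals are over the window. We have $\cN=\int H\,dW$ with
$$H_x=\frac{2\tilde c_aK_i}{\sqrt k\,\Delta}(W_x-W_{i-1}),\qquad x\in I_i .$$
The symbol of $\int H\,dW+\sqrt k\int G\,d\tilde M^0$ at $y$ has integral
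$$
\Xi=\frac{y^2}2\int H_x^2dx+y^2\sqrt k\int H_xG(x)\eta_x\1_{x<\tau}dx+\int\psi_x\big(y\sqrt k\,G(x)\big)\1_{x<\tau}dx .
$$
We first show that $\Xi-\Gamma\to0$ in probability, where
$$\Gamma=y^2\tilde c_a^2\|K\|_2^2+\1_{a<\tau}\,h\int_0^1\psi_a\big(\pm y\sqrt k\,L(x)\big)dx$$
is bounded and $\F_a$-measurable. The open windows shrink to $t$ without containing it. So, almost surely, $\1_{x<\tau}=\1_{a<\tau}$ on the open window for large $n$.

(i) The variables $\int_{I_i}(W_x-W_{i-1})^2dx$ are independent, with mean $\Delta^2/2$ and variance $O(\Delta^4)$. Hence $\int H^2-2\tilde c_a^2\|K\|_2^2\to0$ in $L^2$.

(ii) For a.e.\ $x<\tau$ and all $v\ge1$ we have $v^2\eta_x^2\le2\Re\psi_x(v)\le C\Phi(v)$. If $\Phi(v)/v^2\to0$, the second term of $\Xi$ is therefore zero. Otherwise the nonincreasing function $\Phi(v)/v^2$ is bounded below, so $kh\le C$. In that case write $\eta_x=\eta_t+(\eta_x-\eta_t)$. The variable $\sqrt k\int HG\,dx$ is $\tilde c_a$ times a sum of $k$ independent centered terms of variance $O(\Delta)$, so it tends to $0$ in $L^2$. The contribution of $\eta_x-\eta_t$ is at most $C(kh\int H^2)^{1/2}\sup_x|\eta_x-\eta_t|$, which tends to $0$ in probability.

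(iii) Change variables to $[0,1]$ in the third term. Where $yL(x)\ne0$, the number $v=\sqrt k\,|yL(x)|$ tends to infinity and $h\Phi(v)\le C$. By $\mathbf{(H^2_\Phi)}$ and pathwise dominated convergence, the symbol may be replaced by $\psi_t$, both in $\Xi$ and in $\Gamma$.

This proves $\Xi-\Gamma\to0$. It also shows that $e^{-\Gamma}-\varphi_k(\pm y)\to0$ a.s.\ on $\Omega_p$, because $c$ is a.s.\ continuous at $t$.

Now stop all the integrals when $\int_a^\cdot H^2$ reaches $2\|\tilde c\|_\infty^2\|K\|_2^2+1$, and mark the stopped quantities by a prime. By (i), the probability of stopping inside the window tends to $0$. Since $k\int\eta_x^2\1_{x<\tau}dx\le Ch\Phi(\sqrt k)\le C$, the stopped integral of the modulus of the symbol is bounded. Lemma \ref{symb} then gives $\E[e^{\ii y(\cN'+\cM')+\Xi'}\mid\F_a]=1$. Hence
$$\E\big|\E[e^{\ii y(\cN'+\cM')}\mid\F_a]-e^{-\Gamma}\big|\le\E|1-e^{\Xi'-\Gamma}|\longrightarrow0.\qedhere$$
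\end{proof}

\subsection{The remainder terms}

\begin{lemma}\label{R1}
We have $\E[|\cR_1|\1_{\Omega_p}]\le Cu^{3/2}$.
\end{lemma}

\begin{proof}
Fix $v=2^\nu u$ with $0\le\nu\le2J$. Put
$$P_x=\Delta\sum_j\tilde\Lambda_x^j(v/\sqrt\Delta)^{\beta_j},\qquad\Theta_x=\tfrac12v^2\tilde c_x+P_x .$$
With $\epsilon=1-\max(r,\beta_1,\dots,\beta_J)/2\in(0,1/2]$, we have $|P_x|\le C\Delta^\epsilon$ and $|\Theta_x|\le Cu^2$. Also, $\Theta$ satisfies \eqref{reg}. Define
$$
z_i=\exp\Big(\frac{\ii v}{\sqrt\Delta}\Big[\int_{I_i}\sqrt{\tilde c}\,dW+\Delta_iX'_{\cdot\wedge\tau}\Big]-\frac1\Delta\int_{I_i}P_x\1_{x\ge\tau}dx\Big).
$$
Then $|z_i|\le2$, and $z_i=e^{\ii v\Delta_iX/\sqrt\Delta}$ on $\Omega_p$.

\emph{Step 1: one increment.} By Lemma \ref{symb}, $\E_{i-1}[z_i\exp(\Delta^{-1}\int_{I_i}\Psi_xdx)]=1$, where
$$\Psi_x=\tfrac12v^2\tilde c_x+\Delta\chi_x(v/\sqrt\Delta)\1_{x<\tau}+P_x\1_{x\ge\tau}.$$
Assumption $\mathbf{(J_r)}$ gives $|\Psi_x-\Theta_x|\le C\Delta^{1-r/2}$. Thus
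$$e_i:=\E_{i-1}z_i-e^{-\Theta_{i-1}}=\E_{i-1}\Big[z_i\Big(1-e^{\Delta^{-1}\int_{I_i}(\Psi_x-\Theta_{i-1})dx}\Big)\Big]$$
is bounded, and $\E|e_i|\le C\Delta^{1-r/2}$ by \eqref{reg} and $r\ge1$.

\emph{Step 2: one block.} Let the block $B$ start at time $b$, and put $\xi_B=e^{\Theta_b}m^{-1}\sum_Bz_i-1$. Then
$$
\xi_B=\frac1m\sum_{i\in B}\Big[e^{\Theta_b}(z_i-\E_{i-1}z_i)+(e^{\Theta_b-\Theta_{i-1}}-1)+e^{\Theta_b}e_i\Big].
$$
So $\E|\xi_B|^2\le C\varpi$, where $\varpi=m^{-1}+m\Delta+\Delta^{1-r/2}$. We also have
$$\log\Big(\frac12\vee\Big|\frac1m\sum_Bz_i\Big|\Big)=-\Re\Theta_b+\Re\xi_B+O(|\xi_B|^2).$$
Indeed, this is Taylor's formula if $|\xi_B|\le1/4$, and otherwise it holds because all terms are bounded. Expanding $e^{\Theta_b-\Theta_{i-1}}$ to first order, we find that $-2v^{-2}$ times this logarithm equals
\begin{equation}\label{block}
\frac1m\sum_{i\in B}\frac2{v^2}\Big[\Re\Theta_{i-1}-\Re\big(e^{\Theta_b}(z_i-\E_{i-1}z_i)\big)\Big]+O_{L^1}(u^{-2}\varpi).
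\end{equation}
By the choice of $m$ and \eqref{adm}, $\sqrt k\,u^{-2}\varpi\le u^2+2u^{-6}h+u^{-2}\Delta^{\delta/2}\le Cu^2$.

\emph{Step 3: the centered terms.} Let $z_i^0=\exp(\ii v\sqrt{\tilde c_{i-1}}\,w_i)$. Then $\E|z_i-z_i^0|^2\le C\Delta^\epsilon$. For the Brownian integral this follows from $(\sqrt x-\sqrt{x'})^2\le|x-x'|$ and \eqref{reg}. For $X'$ it follows from Lemma \ref{symb}, and for the last factor from the bound on $P$. Next, $e^{\Theta_b}=e^{v^2\tilde c_b/2}+O(\Delta^\epsilon)$ and $2v^{-2}(1-\cos vx)=x^2+O(v^2x^4)$. Therefore
$$\frac2{v^2}\Re\big(e^{\Theta_b}(1-z_i)\big)=\tilde c_{i-1}w_i^2+O_{L^2}(u^2).$$
Subtracting conditional means gives
$$-\frac2{v^2}\Re\big(e^{\Theta_b}(z_i-\E_{i-1}z_i)\big)=\tilde c_{i-1}(w_i^2-1)+d_i,$$
where the $d_i$ are martingale differences with $\|d_i\|_2\le Cu^2$. Hence $k^{-1}\sum_iK_id_i=O_{L^2}(u^2/\sqrt k)$.

\emph{Step 4.} Sum \eqref{block} over the blocks with their weights. On $\Omega_p$ we obtain
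$$\Sigma_s^\pm(2^\nu u)=c^\dagger+\sum_{j=1}^JA_j(2^{\beta_j-2})^\nu+O_{L^1}(u^2/\sqrt k),$$
where $A_j=2(u/\sqrt\Delta)^{\beta_j-2}k^{-1}\sum_iK_i\Re\tilde\Lambda^j_{i-1}$ does not depend on $\nu$. For large $n$ the ratios $2^{\beta_j-2}$ are allowed in \eqref{fit}. Lemma \ref{prony} concludes the proof, since $(\log\log(1/\Delta))^{2J}\le Cu^{-1/2}$.
\end{proof}

\begin{lemma}\label{R2}
The term $\cR_2$ is negligible.
\end{lemma}

\begin{proof}
By \eqref{reg}, $k^{-1/2}\sum_iK_i(\tilde c_{i-1}-\tilde c_a)(w_i^2-1)=O_{L^2}(\sqrt h)$. Replacing $\tilde c_{i-1}$ by $\Delta^{-1}\int_{I_i}\tilde c$ in $k^{-1/2}\sum_iK_i\tilde c_{i-1}$ costs $O_{L^1}(\sqrt h)$. So, on $\Omega_p$ and up to negligible terms, $\cR_2+\cM$ equals
$$\sqrt k\int_0^1K_N(x)(c_{s\pm hx}-c_s)dx=\sqrt k\int_a^{a+h}G^N\,dc ,$$
where $G^N$ is defined like $G$ from $K_N$. We have $|G^N-G|\le C/N$. In $\sqrt k\int(G^N-G)dc$, the integral against $M^0$ is negligible by \eqref{small}, and the drift part is at most $C\sqrt k\,h/N\le Cu^{-4}h$. Thus we may replace $G^N$ by $G$.

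Put $L_1=L$, $L_{j+1}(x)=\int_x^1L_j$ and $G_j(x)=(\pm1)^jL_j(|x-s|/h)$. Then $G_1=G$ and $hG_{j+1}'=-G_j$. For $1\le j<\ell$ the function $G_{j+1}$ vanishes at both ends of the window, because $L_{j+1}(0)=\int_0^1x^jK(x)dx/j!=0$. Integration by parts gives $\int G_jc^{(j)}dx=h\int G_{j+1}dc^{(j)}$. By induction,
$$
\int G\,dc=\int G\,dM^0+\sum_{j=1}^{\ell-1}h^j\int G_{j+1}\,dM^j+h^{\ell-1}\int G_\ell\,c^{(\ell)}dx .
$$
Multiply by $\sqrt k$ and restrict to $\Omega_p$. The first term becomes $\cM$. The terms of the sum are negligible by \eqref{small} with $\lambda=Ch$. The last term is either zero or at most $C\sqrt k\,h^\ell\le Ck^{(1-\ell\alpha_0)/2}$ with $\ell\alpha_0>1$, because $h\le C/\Phi(\sqrt k)\le Ck^{-\alpha_0/2}$.
\end{proof}

\subsection{Proof of the main theorems}

\begin{proof}[Proof of Theorem \ref{th1}]
Consider windows as in Proposition \ref{main}. By \eqref{dec} and Lemmas \ref{R1} and \ref{R2}, the upper limit of $\E|\E[e^{\ii y\cE_s^\pm}\mid\F_a]-\varphi_k(\pm y)|$ is at most $4\PP(\Omega_p^c)$. Letting $p\to\infty$ gives
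\begin{equation}\label{one}
\E[e^{\ii y\cE_s^\pm}\mid\F_a]-\varphi_k(\pm y)\to0\quad\text{in }L^1 .
\end{equation}
Now take two such windows: a backward one with left end $a$ and error $\cE^-$, followed by a forward one with error $\cE^+$. By \eqref{one}, $\varphi_k(y_+)$ is $L^1$-close to the $\F_a$-measurable variable $f_n=\E[e^{-\ii y_+\cE^-}\mid\F_a]$. Conditioning at the two left ends in turn, we get
\begin{equation}\label{two}
\E[e^{\ii(y_+\cE^++y_-\cE^-)}\mid\F_a]-\varphi_k(y_+)\varphi_k(-y_-)\to0\quad\text{in }L^1 .
\end{equation}

Let $\cE^+=\cE^+_{\bar t}$ and $\cE^-=\cE^-_{\underline t}$. By \eqref{reg}, centering them at $c_t$ changes them by $O_P(\sqrt h)$ only. We modify $\E[\xi e^{\ii(y_+\cE^++y_-\cE^-)}]$ in three steps, each of which costs $o(1)$.

First, both errors are $\F_{\bar t+h}$-measurable and the filtration is right-continuous, so we may replace $\xi$ by $\E[\xi\mid\F_t]$. Second, conditioning on $\F_{\bar t}$ replaces $e^{\ii y_+\cE^+}$ by $f_n$. Third, $f_ne^{\ii y_-\cE^-}$ is $\F_{t-}$-measurable, since $X$ and $c$ a.s.\ do not jump at $t$. So we may replace $\E[\xi\mid\F_t]$ by $\E[\xi\mid\F_{t-}]$, and then by $\E[\xi\mid\F_a]$. We are left with $\E\big[\xi f_n\E[e^{\ii y_-\cE^-}\mid\F_a]\big]$, and \eqref{one} gives (i).

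For (ii), take $y_+=y_-=y/2$. Since $hk^{\alpha/2}\to\theta^{1+\alpha/2}$, dominated convergence gives
$$\phi_k(y)\to\exp\big(-\tfrac12y^2c_t^2\|K\|_2^2-2^{1-\alpha}\theta^{1+\alpha/2}\zeta_t\|L\|_\alpha^\alpha|y|^\alpha\big)\quad\text{a.s.}$$
Thus $\sqrt k(\hat c(k)-c_t)$ converges stably. Dividing by $\sqrt{k/k^*}$ gives \eqref{limit}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Say that $k\in\cK$ is \emph{rejected} if $\hat\phi_k(1)\le\hat g_k(1)/2$. For fixed $R$, all $k\in\cK$ with $k\le Rk^*$ satisfy \eqref{adm} with a common $\delta$. For these $k$, Lemma \ref{R1} and \eqref{reg} give
\begin{equation}\label{pilot}
\E\big[|\hat c^-_{s_1}-c_t|\1_{\Omega_p}\big]\le C(k^{-1/2}+h^{1/4})\le Cu^{3/2}.
\end{equation}
The intervals $(s_j-h,s_j+h)$ are disjoint. Hence, if $V_j$ is $\F_{s_j+h}$-measurable and $|V_j|\le1$, orthogonality gives
\begin{equation}\label{lln}
\Big\|\frac1Q\sum_j\big(V_j-\E[V_j\mid\F_{s_j-h}]\big)\Big\|_2\le Q^{-1/2}\le h^{1/4}.
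\end{equation}

\emph{Small windows are not rejected.} Let $k\le k^*$, so that $h\Phi(\sqrt k)\le k/k^*$. We have $\sqrt k(\hat c^+_{s_j}-\hat c^-_{s_j})=\cE^+_{s_j}-\cE^-_{s_j}$. Apply \eqref{dec} to both errors. By Lemmas \ref{R1} and \ref{R2} and by \eqref{small}, keeping only the terms $\cN$ changes $\hat\phi_k(1)\1_{\Omega_p}$ by at most $C(u^{3/2}+\sqrt{k/k^*})$ in $L^1$. In the forward term, replace $\tilde c_{s_j}$ by $\tilde c_{s_j-h}$, at a cost $C\sqrt h$.

Given $\F_{s_j-h}$, half the difference of the two terms $\cN$ is now a sum of independent centered variables. Their variances add up to $\tilde c_{s_j-h}^2\|K_N\|_2^2$, and their third absolute moments to $O(k^{-1/2})$. Its conditional characteristic function at $1$ is therefore $\exp(-\tilde c_{s_j-h}^2\|K\|_2^2/2)+O(k^{-1/2}+N^{-1})$. Together with \eqref{lln}, \eqref{reg} and \eqref{pilot}, this gives
$$\E\big[\big(|\hat\phi_k(1)-g(1)|+|\hat g_k(1)-g(1)|\big)\1_{\Omega_p}\big]\le C\big(u^{3/2}+\sqrt{k/k^*}\big).$$
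If $k$ is rejected, the sum inside the expectation is at least $g(1)/2$, which is bounded below on $\Omega_p$. The set $\cK$ is dyadic and has $O(1/u)$ elements. By Markov's inequality,
\begin{equation}\label{low}
\limsup_n\PP(\text{some }k\le k^*/R\text{ is rejected})\le\PP(\Omega_p^c)+C_pR^{-1/2},
\end{equation}
where $C_p$ does not depend on $R\ge1$. The left side thus tends to $0$ as $R\to\infty$.

\emph{Some window of order $k^*$ is rejected.} Let $k=k_n\in\cK$ be deterministic and of order $k^*$. Relation \eqref{two} holds at $s_j$ for every sequence $j=j_n\le Q$, hence uniformly in $j$. Take $y_+=-y_-=y/2$ in it and use \eqref{lln}. The average defining $\hat\phi_k(y)$ is then $\varphi_k(y/2)^2+o_P(1)$, so
\begin{equation}\label{key}
\hat\phi_k(y)-\phi_k(y)\to0\quad\text{in probability, for every }y .
\end{equation}
Let $k$ be the smallest power of two with $k\ge Rk^*$, so that $h\Phi(\sqrt k)\ge R$. Let $\underline\zeta>0$ be the lower limit in $\mathbf{(H^3_\Phi)}$. By \eqref{gauge}, $\Phi(\lambda v)\ge(\lambda\wedge1)^2\Phi(v)$ for all $\lambda\ge0$. Fatou's lemma then gives
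$$\limsup_n\frac{\phi_k(1)}{g(1)}\le\exp\Big(-2R\,\underline\zeta\int_0^1\big(\tfrac12|L|\wedge1\big)^2\Big).$$
By \eqref{key} and \eqref{pilot}, $\liminf_n\PP(k\text{ is rejected})\to1$ as $R\to\infty$. With \eqref{low}, this proves the claims on $\hat k$.

Finally, \eqref{gauge} and \eqref{phi} show that, for deterministic $k$ of order $k^*$,
\begin{equation}\label{tight}
1-\phi_k(y)\le C(\omega)(h+|y|^{\alpha_0})\qquad(|y|\le1),
\end{equation}
with $C(\omega)<\infty$ a.s. By Theorem \ref{th1}(i), $\sqrt k(\hat c(k)-c_t)$ is then tight. Since $\cK\cap[k^*/R,Rk^*]$ has a bounded number of elements, the last claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
Here we write $k=k^*$ and $h=k\Delta$. Put $V_s=\int_0^se^{\mu x}dZ_x$, so that $Y_s=e^{-\mu s}(Y_0+V_s)$. Let $\xi_1=\sqrt k(V_t-V_{t-h})$ and $\xi_2=\sqrt k(V_{t+h}-V_t)$. By \eqref{levy} and \eqref{gauge}, $|\E e^{\ii y\xi_j}|\le e^{-|y|^{\alpha_0}/C}$ for $|y|\ge1$. So the independent variables $\xi_1,\xi_2$ have densities bounded uniformly in $n$.

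In the same way, $|1-\E e^{\ii y\sqrt k(V_s-V_{t-h})}|\le C(h+|y|^{\alpha_0})$ for $|y|\le1$ and $|s-t|\le h$. By Ottaviani's inequality, $V^*=\sqrt k\sup_{|s-t|\le h}|V_s-V_{t-h}|$ is tight. Let $O_R$ be compact intervals increasing to $O$, and put $A_R=\{V^*\le R,\ Y_{t-h}\in O_R\}$. Then $\limsup_n\PP(A_R^c)\to0$ as $R\to\infty$.

Let $c^0$ be the variance process obtained by replacing $V_s$ with $V_{t-h}$ for $s\in[t-h,t+h)$, and leaving it unchanged elsewhere. On $A_R$, for large $n$, we have $|c_s/c^0_s-1|\le C_R/\sqrt k$. Given $Z$, the observed increments are independent centered Gaussian variables, under $c$ as under $c^0$. The ratios $\varrho_i$ of their variances equal $1$, except for at most $2k+2$ indices at which $|\varrho_i-1|\le C_R/\sqrt k$. Under $c^0$, the likelihood ratio therefore has second moment
$$\prod_i\big(1-(\varrho_i-1)^2\big)^{-1/2}\le C_R .$$
Let $\check c^0$ be the estimator $\check c$ computed from $\int\sqrt{c^0}\,dW$. By the Cauchy--Schwarz inequality,
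$$\PP\big(A_R,\ \sqrt k|\check c-c_t|\le\varepsilon\big)\le C_R\,\PP\big(A_R,\ \sqrt k|\check c^0-c_t|\le\varepsilon\big)^{1/2}.$$
Condition on $W$ and on the increments of $Z$ outside $[t-h,t+h]$, which are independent of $(\xi_1,\xi_2)$. Then $\check c^0$ is a function of $\xi_1+\xi_2$. On the last event $|\xi_1+\xi_2|\le R$, and, since $f'\ne0$, $\xi_1$ lies in an interval of length $C_R\varepsilon$ determined by $\xi_1+\xi_2$. This region of the plane has area at most $2RC_R\varepsilon$. As the densities are bounded,
$$\PP(\sqrt k|\check c-c_t|\le\varepsilon)\le\PP(A_R^c)+C_R\sqrt\varepsilon$$
uniformly in $\check c$. Let $n\to\infty$, then $\varepsilon\to0$, then $R\to\infty$.
\end{proof}

\section{Asymptotic confidence interval}\label{sec4}

At the critical window, the law of the error depends on the unknown symbol of the volatility. Relation \eqref{key} lets us estimate this law directly. For $\gamma\in(0,1)$, put
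$$
\hat F_k(z)=\frac2\pi\int_0^\infty\frac{\sin zy}y\,\min\big(\hat\phi_k(y),\hat g_k(y)\big)\,dy,\qquad
\hat z_k=\inf\{z>0:\hat F_k(z)\ge1-\gamma\},
$$
with $\hat z_k=\infty$ if $\hat c^-_{s_1}=0$. The interval is
$$\mathcal I_n=\Big[\hat c(\hat k)-\hat z_{\hat k}\,\hat k^{-1/2},\ \hat c(\hat k)+\hat z_{\hat k}\,\hat k^{-1/2}\Big].$$

\begin{theorem}\label{th4}
Under the assumptions of Theorem \ref{th2}, $\PP(c_t\in\mathcal I_n)\to1-\gamma$. Moreover, $\sqrt{k^*}\,|\mathcal I_n|$ and its inverse are bounded in probability.
\end{theorem}

\begin{proof}
First let $k=k_n\in\cK$ be deterministic and of order $k^*$, and put $a=\underline t-h$. The function $\phi_k$ is the characteristic function of a random symmetric infinitely divisible law $\mu_k$. Put
$$F_k(z)=\mu_k([-z,z])=\frac2\pi\int_0^\infty\frac{\sin zy}y\,\phi_k(y)\,dy .$$
Since $\phi_k\le g$, the density of $\mu_k$ is at most $C/c_t$. By \eqref{tight}, $\liminf_nF_k(z)\to1$ a.s.\ as $z\to\infty$.

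\emph{The quantile.} By \eqref{key}, \eqref{pilot} and $\phi_k\le g$, the difference $\min(\hat\phi_k,\hat g_k)-\phi_k$ tends to $0$ in probability at each $y$. On the event $\{\hat c^-_{s_1}\ge c_t/2\}$, whose probability tends to $1$, its modulus is at most $2g(y/2)$. By Fubini's theorem on compact sets and this bound on the tails, its $L^1(dy)$ norm tends to $0$ in probability. Hence $\hat F_k-F_k\to0$ in probability, locally uniformly in $z$.

The function $\hat F_k$ is continuous and vanishes at $0$, so $\hat F_k(\hat z_k)=1-\gamma$ when $\hat z_k<\infty$. The two properties of $\mu_k$ noted above now show that $\hat z_k$ and $1/\hat z_k$ are tight and that $F_k(\hat z_k)\to1-\gamma$ in probability.

\emph{The conditional law of the error.} Let $\mu'_k$ be the law of $\sqrt k(\hat c(k)-c_t)$ given $\F_a$, and let $\phi_k'$ denote its characteristic function. By \eqref{two}, $\phi'_k(y)-\phi_k(y)\to0$ in $L^1$ for each $y$. For $z\le A$, bound $\1_{[-z,z]}$ from above and below by trapezoids with ramps of width $\varepsilon$. Their Fourier transforms are at most $C_{A,\varepsilon}/(1+y^2)$, so
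$$\sup_{z\le A}|\mu'_k([-z,z])-F_k(z)|\le C_{A,\varepsilon}\int\frac{|\phi'_k(y)-\phi_k(y)|}{1+y^2}\,dy+\frac{C\varepsilon}{c_t}.$$
Thus $\mu'_k([-\hat z_k,\hat z_k])\to1-\gamma$ in probability. As $\hat z_k$ is $\F_a$-measurable, for any events $D_n\in\F_a$ we get
\begin{equation}\label{cov}
\PP\big(D_n,\ \sqrt k\,|\hat c(k)-c_t|\le\hat z_k\big)-(1-\gamma)\PP(D_n)\to0 .
\end{equation}

\emph{The selected window.} Fix $R\ge2$ and put $\cK_R=\cK\cap[k^*/R,Rk^*]$. Let $\hat k_R$ be the smallest rejected element of $\cK_R$, or the largest element if none is rejected. It depends only on observations up to the time $t-2(k^*\Delta/R)^{1/2}$. For large $n$ this time precedes $\underline t-Rk^*\Delta$. So \eqref{cov} applies with $D_n=\{\hat k_R=k\}$ to each of the boundedly many $k\in\cK_R$. Summing over $k$ proves the theorem with $\hat k_R$ in place of $\hat k$. By the proof of Theorem \ref{th2}, $\limsup_n\PP(\hat k\ne\hat k_R)\to0$ as $R\to\infty$.
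\end{proof}

In the models of Theorem \ref{th3}, no interval of length $o_P(1/\sqrt{k^*})$ has a positive asymptotic level, as one sees by applying that theorem to its midpoint.

Theorems \ref{th2} and \ref{th4} hold for each fixed model and are not uniform over smoothness classes. They therefore do not conflict with the limits to adaptation found in \cite{Lep,Low}. Assumption $\mathbf{(H^2_\Phi)}$ lets us learn from neighbouring times, and $\mathbf{(H^3_\Phi)}$ plays the part of the self-similarity condition of \cite{GN}.

\begin{remark}
Theorem \ref{th1} also identifies the best kernel when $1<\alpha<2$ and $\ell=1$. Write the limit \eqref{limit} as $AU+BS_\alpha$. The product $A^2B^\alpha$ does not depend on $\theta$ and is proportional to $\|K\|_2^2\|L\|_\alpha^\alpha$. As in the classical inequality of Sz.-Nagy,
$$1=L(0)^{1+\alpha/2}\le\big(1+\tfrac\alpha2\big)\int_0^1|L|^{\alpha/2}|K|\le\big(1+\tfrac\alpha2\big)\|K\|_2\|L\|_\alpha^{\alpha/2},$$
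with equality for $K(x)=\frac2{2-\alpha}(1-x)^{\alpha/(2-\alpha)}$. For a given $A$, this kernel has the smallest $B$. It gives the shortest intervals at every level, because $\PP(|AU+BS_\alpha|\le z)$ is nonincreasing in $B\ge0$ (condition on $S_\alpha$). After rescaling, it tends to the exponential kernel of \cite{FN,FL} as $\alpha\to2$. We do not claim that the resulting constant is optimal among all estimators.
\end{remark}

\section{Examples}\label{sec5}

The sequences $u$ and $m$ were chosen to keep the proofs short, and we make no claim about finite samples. In both examples $\Delta=1/n$, and the same procedure can be used, with $J=1$ and $K(x)=9-36x+30x^2$. This kernel allows every $\ell\le3$.

\subsection{A jump model for the volatility}

The second simulation study of \cite{APPS} has a continuous price and $dc_s=-\mu c_sds+dZ_s$, where $Z$ is the subordinator with L\'evy measure $e^{-\lambda y}y^{-3/2}dy$. Here
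$$\psi^Z(v)=2\sqrt\pi\big((\lambda-\ii v)^{1/2}-\lambda^{1/2}\big),$$
so Proposition \ref{ex}(b) applies with $\alpha=1/2$ and $\ell=3$, and $\zeta_t=\sqrt{2\pi}$. The best rate in \cite{APPS} is $n^{1/3}$. Theorems \ref{th2} and \ref{th4} give the rate $n^{2/5}$ and intervals of length of order $n^{-2/5}$. When $Z$ and $W$ are independent, this is optimal by Theorem \ref{th3}. The price drift does not affect that bound, since it only changes the joint law of $(X,c)$ on $[0,T]$ to an equivalent one.

\subsection{A Brownian volatility with jumps in the price}

Let $c$ be as in Proposition \ref{ex}(a), with $q=2$, $c_t>0$ and a nonzero Brownian part at $t$. Let $X'$ be a locally bounded drift plus $\int\vartheta_{s-}dZ'_s$. Here $\vartheta$ is an It\^o semimartingale and $Z'$ is an exponentially tempered stable process of index $\beta\in(1,2)$, possibly asymmetric. Its L\'evy measure differs from a stable one by a measure that integrates $|y|\wedge1$. Hence $\psi^{Z'}(v)=\lambda v^\beta+O(v)$ for some $\lambda\in\mathbb C$, and $\mathbf{(J_1)}$ holds with $\Lambda^1_s=\lambda(\vartheta_s)_+^\beta+\bar\lambda(\vartheta_s)_-^\beta$. The limit theorem and the confidence interval thus hold at the rate $n^{1/4}$ for every $\beta\in(1,2)$.

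\section{Appendix}

\noindent\textbf{Proof of Proposition \ref{ex}.}
(a) Take $M^0=c-c_0$ and $c^{(1)}=0$, so that $\eta_s=f'(Y_{s-})\eta_1(s)$. Locally, a jump $y$ of $Y$ with $|y|\le1$ produces a jump of $c$ of size at most $C|y|$. Since $|1-e^{\ii x}+\ii x|\le2|x|^q$, It\^o's formula gives, for $v\ge1$ and $\varepsilon\le1$,
$$\Big|\psi_s(v)-\tfrac12f'(Y_{s-})^2(\eta_1^2+\eta_2^2)(s)\,v^2\Big|\le Cv^q\int_{|y|\le\varepsilon}|y|^qF_s(dy)+C_\varepsilon v,$$
where $C$ and $C_\varepsilon$ are locally bounded. Taking $\varepsilon=1$ gives $\mathbf{(H^1_\Phi)}$. Letting $v\to\infty$ and then $\varepsilon\to0$ shows that the left side is $o(v^q)$ uniformly in $s\le T$. This gives $\mathbf{(H^2_\Phi)}$.

(b) Put $f_0=f$, $f_{j+1}=bf_j'$, $c^{(j)}=f_j(Y)$ and $\kappa^j_s=(f_j'\kappa)(Y_{s-})$. By It\^o's formula, $M^j=\int\kappa^j\,dZ+\sum_se^j_s(Z_s-Z_{s-})$, where locally $|e_s^j(z)|\le Cz^2$ for small $z$. With $F$ the L\'evy measure of $Z$, it follows that
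$$\psi^j_s(v)=\psi^Z(\kappa^j_sv)+\int e^{\ii v\kappa^j_sz}\big(1-e^{\ii ve^j_s(z)}\big)F(dz).$$
We have $x^2\wedge1\le7\int_0^1(1-\cos\lambda x)d\lambda$. So, for $v\ge1$, the last integral is locally bounded in modulus by
$$C\int(vz^2\wedge1)F(dz)\le C\int_0^1\Re\psi^Z(\lambda\sqrt v)\,d\lambda\le C\Phi(\sqrt v)\le Cv^{-\alpha_0/2}\Phi(v).$$
Together with \eqref{levy}, \eqref{gauge} and $\kappa^0_t\ne0$, this gives $\mathbf{(H^1_\Phi)}$ and $\mathbf{(H^3_\Phi)}$.

For $\mathbf{(H^2_\Phi)}$, note that $\eta=0$ and that
$$\psi^Z(x)+\psi^Z(x')-\psi^Z(x+x')=\int(1-e^{\ii xz})(1-e^{\ii x'z})F(dz).$$
By the Cauchy--Schwarz inequality,
$$|\psi^Z(x+x')-\psi^Z(x)|\le|\psi^Z(x')|+2|\psi^Z(x)\psi^Z(x')|^{1/2}.$$
Take $x=\kappa_t^0v$ and $x'=(\kappa^0_s-\kappa^0_t)v$. Almost surely $\kappa_s^0\to\kappa^0_t$ as $s\to t$. Hence $|\psi^Z(x')|\le C(1+|\kappa^0_s-\kappa^0_t|^{\alpha_0}\Phi(v))=o(\Phi(v))$, while $|\psi^Z(x)|=O(\Phi(v))$. This gives $\mathbf{(H^2_\Phi)}$.\qed

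\end{document}
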